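# One Escape from a Saddle Can Recruit a Constant Fraction of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from small weights often learn in stages, and a recent theory attributes this to the recruitment of one or a few effective units at each escape from a saddle. We show that for ReLU networks the number of recruited units has no bound in terms of the training set. For every sample size $P\ge2$ we construct an open set of training sets with two-dimensional inputs and outputs. On each of them, gradient flow in a wide two-layer ReLU network with vanishing Gaussian initialization has exactly two plateaus, one at zero and one at effective width one. The next transition fits the data. It produces a function whose effective width is a constant fraction of the actual width $H$, and whose distance from the $K$-unit networks has the worst possible order, $K^{-2}$. Even on the training inputs alone, the effective width jumps from one to at least $2P/3$. The cause is the timescale separation between directions that makes linear networks learn low-rank maps. In a ReLU network, it amplifies the random initialization into a large family of distinct kinks.

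## 1 Introduction

Gradient descent from small initialization often alternates between long plateaus and sudden drops of the loss (Saxe et al., 2014; Boursier et al., 2022). Zhang, Saxe and Latham (2025) proposed a common explanation across architectures. Each plateau lies near a fixed point of a narrower network, and each escape follows an invariant manifold with few additional effective units. For ReLU networks, they prove that the fixed points and manifolds exist. They support the dynamical step with simulations and with the conjecture that ReLU networks inherit the timescale separation between directions found in linear networks.

How much of this dynamical picture can become a theorem? Is the number of units recruited in one transition bounded, at least for generic data? Failing that, is the effective width of the learned function bounded in terms of the training set?

Here we show that both answers are negative once there are two outputs. The examples use squared loss and independent Gaussian initialization, and they survive small perturbations of the data. The conjectured timescale separation does occur in them: the weights first have rank one and then rank two. But a rank-two ReLU layer can have as many kinks as it has units, and gradient flow attains this number up to a constant factor.

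**Related work.** Maennel et al. (2018) argued that, with scalar output, vanishing initialization yields a number of kinks bounded independently of width. Kunin et al. (2025) model training, including with vector outputs, by activating one neuron at a time. Town et al. (2026) prove such dynamics for scalar outputs and orthogonal inputs.

Three results are closest to ours. Fukumizu et al. (2019) found the instability we use: with several outputs, replicating a ReLU unit typically turns a minimum into a saddle. Timor et al. (2023) used two planar examples to show that width-two ReLU networks need not minimize rank. Li et al. (2026) analyze how two student neurons collapse and then split under Gaussian inputs. We follow the entire trajectory at all large widths and obtain lower bounds of optimal order. Appendix A gives further credits.

## 2 Network Setup

Let $\sigma(t)=\max(t,0)$. For a training set $\{x_\mu,y_\mu\}_{\mu=1}^P\subset\mathbb R^2\times\mathbb R^2$, put

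$$f(x)=\sum_{i=1}^H v_i\,\sigma(u_i^\top x),\qquad e_\mu=y_\mu-f(x_\mu),\qquad \mathcal L=\frac14\sum_\mu\|e_\mu\|^2 .$$

The factor $1/4$ only fixes the unit of time. Unit $i$ has weights $\theta_i=(v_i,u_i)\in\mathbb R^4$, with $\theta_i(0)=\epsilon g_i$ for an infinite sequence of independent standard Gaussian vectors $g_i$. Gradient flow is

$$\dot v_i=E_iu_i,\qquad \dot u_i=E_i^\top v_i,\qquad E_i=\frac12\sum_\mu\chi_{i\mu}e_\mu x_\mu^\top .\tag{1}$$

The *gate* $\chi_{i\mu}(t)\in[0,1]$ equals $1$ if $u_i^\top x_\mu>0$ and $0$ if $u_i^\top x_\mu<0$.

A *solution* is any absolutely continuous curve satisfying (1) almost everywhere for some measurable gates. This includes every Clarke subgradient flow. Along a solution, $\frac{d}{dt}\sigma(u_i^\top x_\mu)=\chi_{i\mu}\dot u_i^\top x_\mu$ almost everywhere. Hence the chain rule holds and the loss is nonincreasing.

**Definition 1.** The *effective width* of a map is the least number of units that express it. Its *$K$-unit error* is

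$$\operatorname{err}_K(f)=\inf_{\hat f\text{ with }K\text{ units}}\ \sup_{\|x\|=1}\|f(x)-\hat f(x)\|.$$

## 3 Invariant Manifold: Rank Does Not Control Kinks

A fixed point $\theta^*$ of the one-unit network gives the set of embedded fixed points

$$\mathcal S^*=\Big\{(c_1\theta^*,\dots,c_H\theta^*):\ c_i\ge0,\ \sum_ic_i^2=1\Big\}.$$

Units with the same gates obey the same linear equation in (1). If they lie in a common plane of $\mathbb R^4$, they continue to do so. For a linear network, this is the invariant manifold of effective width two in Zhang et al. (2025, Theorem 3(iv)). For a ReLU network, units in a plane can all have different kinks.

The output dimension decides whether such a plane can be reached. For two units with the same gates, (1) gives

$$\frac{d}{dt}\big(v_i^\top v_j-u_i^\top u_j\big)=0.\tag{2}$$

This includes $i=j$. Suppose two units have always shared their gates and have grown from size $\epsilon$ to size one. Then the angle between $u_i$ and $u_j$ asymptotically equals the angle between $v_i$ and $v_j$. With one output, that angle is $0$ or $\pi$, so the kinks coincide. With two outputs, it can take any value.

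## 4 Saddle-to-Saddle Dynamics

**Theorem 1 (Unbounded recruitment in one transition).** For every $P\ge2$ there is a nonempty open set of training sets of size $P$ with the following property. Each training set in it has constants $c,C>0$ and a nonzero one-unit fixed point $\theta^*$ of positive loss. Almost surely, for all sufficiently large $H$ and then all sufficiently small $\epsilon$, every solution converges to a network $f_\infty$ of zero loss. Moreover, there are times with $T_1\ge c\log(1/\epsilon)$ and $T_2-T_1\ge c\log(1/\epsilon)$ such that:

1. *Two plateaus.* For every $\eta>0$ there is an $R$, independent of $\epsilon$, such that for small $\epsilon$ the weights are within $\eta$ of zero on $[0,T_1-R]$ and within $\eta$ of $\mathcal S^*$ on $[T_1+R,T_2-R]$.
2. *No third plateau.* For $t\ge T_2$, $\mathcal L(t)\le Ce^{-c(t-T_2)}$.
3. *Maximal complexity.* For $1\le K\le cH$,
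$$cK^{-2}\le\operatorname{err}_K(f_\infty)\le CK^{-2}.$$
In particular, $f_\infty$ has effective width greater than $cH$.
4. *Complexity on the data.* No network with fewer than $2P/3$ units agrees with $f_\infty$ on the training inputs.

All three lower bounds have optimal order. The effective width cannot exceed $H$. The upper bound in part 3 holds for every network of bounded norm. Finally, $P$ units fit any labels on pairwise nonparallel inputs, because the functions $u\mapsto\sigma(u^\top x_\mu)$ are linearly independent.

The proof occupies Appendices B–G. The idea is already visible for $P=2$, where the open set is a neighborhood of

$$\bar x_\pm=(1,\pm\tfrac12),\qquad \bar y_\pm=(1,\pm\tfrac12\kappa^2),\tag{3}$$

for a small fixed $\kappa>0$. The input-output correlation matrix is $\operatorname{diag}(1,\lambda)$ with $\lambda=\kappa^2/4$. A unit that is active on both examples therefore grows in two modes,

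$$u_i(t)\approx v_i(t)\approx\big(a_iZ(t),\ b_iG(t)\big).$$

The amplitudes $a_i,b_i$ come from the initialization, while $Z$ and $G$ are shared by all units. The factor $Z$ saturates first. While $G\ll Z$, the units are nearly parallel and the network rests near $\mathcal S^*$. When $G$ saturates, unit $i$ has slope proportional to $\kappa b_i/a_i$. These slopes are random and do not approach one another as $\epsilon\to0$.

Other units must not escape first. On the second plateau, we show that the norm of *any* unit grows at no more than $2/\sqrt5+o(1)$ times the rate of $G$. The aligned units therefore separate before a new unit can grow.

For $P>2$ we add examples of small norm that are inactive on the aligned units. After the separation, kinks lie between all of these examples. The tangent kernel is then positive definite, and the labels are fitted without another plateau.

**Corollary 2 (Scalar-output convolutional networks).** Parts 1–3 also hold, on suitable training sets, for the network $\sum_i\big[v_{i1}\sigma(u_i^\top x^{(1)})+v_{i2}\sigma(u_i^\top x^{(2)})\big]$ of Zhang et al. (2025, Figure 1E).

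*Proof.* Replace $(x_\mu,y_\mu)$ by the two examples $((x_\mu,0),y_{\mu1})$ and $((0,x_\mu),y_{\mu2})$. Equation (1) is unchanged, and the $K$-unit errors of the two architectures agree up to a constant factor. ∎

## 5 Implications

**Effect of network width.** On the two examples (3), a linear network and a ReLU network each need only two units. The trained ReLU network nevertheless has effective width $\Theta(H)$. The width-independent quantization described by Maennel et al. (2018) therefore does not extend to two outputs.

**Effect of data distribution.** Zhang et al. (2025) observe that linear networks skip stages when singular values coincide. Here the singular values are well separated and the examples form an open set. No genericity assumption can restore a bound on recruitment.

**Effect of initialization scale.** Their two conditions for saddle-to-saddle dynamics concern the initialization and the escape paths. In Theorem 1, the initialization and the second plateau come arbitrarily close to the invariant manifold of effective width one. The condition on escape paths still fails, and the lower bounds do not weaken as $\epsilon\to0$.

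**Effect of the complexity measure.** One might count only the units needed for approximation, or only those needed on the training inputs. Parts 3 and 4 show that the jump is of maximal order under either convention.

## 6 Discussion

The theorems of Zhang et al. (2025) are unaffected. Theorem 1 limits their extension: a timescale separation between directions controls rank, and rank does not control the effective width of a ReLU network.

**Scope.** We send $\epsilon\to0$ at fixed width and do not estimate how small $\kappa$ or $\epsilon$ must be. The rate in part 2 is independent of $H$ and $\epsilon$, but it depends on the training set and is slow when some examples have small norm. Corollary 2 does not assert openness among convolutional training sets.

**One output.** Equation (2) excludes our mechanism in fully-connected networks with scalar output. We do not decide whether recruitment is bounded for those networks on generic finite data.

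# Appendix

## A Additional Related Work

Growth in separate modes goes back to Saxe et al. (2014), and (2) is a standard balancedness law (Du et al., 2018). Boursier and Flammarion (2024) use positively correlated data to align scalar-output units with one direction. Appendix F adapts the tangent-kernel argument for convergence (Chizat et al., 2019). Lemma 7 is a time-dependent analogue of path-length bounds for quadratic objectives (Gupta et al., 2021). The approximation rate $K^{-2}$ is classical; see Bach (2017).

## B Construction of the Training Sets

### B.1 Coordinates

For one unit $\theta=(v,u)$, define

$$\theta_{[1]}=\tfrac{u_1+v_1}2,\quad\theta_{[2]}=\tfrac{u_2+v_2}2,\quad\theta_{[3]}=\tfrac{u_2-v_2}2,\quad\theta_{[4]}=\tfrac{u_1-v_1}2 .$$

Let $n_1,\dots,n_4$ be the corresponding basis. It is orthonormal for $|\theta|^2=(\|u\|^2+\|v\|^2)/2$. Write $\theta_\perp=\theta-\theta_{[1]}n_1$ and $\mathcal C(r)=\{|\theta_\perp|\le r\theta_{[1]}\}$. The *wide* and *narrow* cones are $\mathcal C_{\rm w}=\mathcal C(1/4)$ and $\mathcal C_{\rm n}=\mathcal C(\kappa/4)$.

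A matrix $E$ defines the symmetric map $M[E](v,u)=(Eu,E^\top v)$. In these coordinates, $M[\operatorname{diag}(m,\ell)]=\operatorname{diag}(m,\ell,-\ell,-m)$.

We use the *closure theorem* (Filippov, 1988, §§7–8). Consider an upper semicontinuous differential inclusion with nonempty compact convex values. On a bounded time interval, every bounded sequence of approximate solutions, with errors in state and velocity tending to zero, has a subsequence converging uniformly to a solution.

### B.2 A unit near the origin

Freezing the residuals at the labels in (3) gives

$$\dot v=\tfrac12\sum_\pm\sigma(p_\pm)\bar y_\pm,\qquad\dot u=\tfrac12\sum_\pm\chi_\pm q_\pm\bar x_\pm,\qquad p_\pm=u^\top\bar x_\pm,\quad q_\pm=v^\top\bar y_\pm.\tag{4}$$

Put $h(u)=\frac12(\sigma(p_+)+\sigma(p_-))$. Note that $\bar x_+^\top\bar x_->0$. On $\mathcal C_{\rm w}\setminus\{0\}$ both gates are one, and (4) has matrix $\operatorname{diag}(1,\lambda,-\lambda,-1)$.

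**Lemma 3.** The following hold for small $\kappa\ge0$.

(a) There is an absolute constant $C_0$ such that $|\theta(t)|\ge C_0|\theta(0)|>0$ implies that $\theta\in\mathcal C(1/8)$ from time $t$ on.

(b) For $\kappa=0$ there are disjoint open sets $\Omega_{\rm live},\Omega_{\rm dead}$, with union of full measure, from which the solution is unique. From $g\in\Omega_{\rm live}$ it eventually lies in $\mathcal C(1/8)$, with $\theta_{[1]}=a(g)e^t$, $\theta_{[2]}=b(g)$ and $a(g)>0$. Set $a=b=0$ elsewhere. Then $|a|+|b|\le C|g|$. For standard Gaussian $g$, we have $\mathbb E[ab]=0$, and the law of $(a,b)$ gives positive mass to every disc in the half-plane $a>0$.

(c) Given a compact subset of $\Omega_{\rm dead}$, for all small $\kappa$ no solution starting in it enters $\mathcal C_{\rm w}$.

*Proof.* (a) Normalize $|\theta(0)|=1$. We have $\dot v_1=h\ge0$ and $|\dot v_2|\le\kappa^2\dot v_1/2$, and $\|u\|^2-\|v\|^2$ is constant. So $|\theta|$ is bounded while $v_1\le2$.

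From the time $v_1=2$, both $q_\pm$ are positive. The increments of $u$ then lie in the cone generated by $\bar x_\pm$, on which $p_\pm\ge c\|u\|$. Once $|\theta|$ exceeds an absolute constant, both gates are therefore permanently one and $\theta_{[1]}\ge c|\theta|$. The diagonal system reaches the invariant cone $\mathcal C(1/8)$ in bounded time, during which the norm grows by a bounded factor.

(b) Now $\dot v_1=h(u)$, $\dot v_2=0$ and $\dot u\in v_1\partial h(u)$, with $h$ convex. Apart from a null set, there are three cases.

- If $p_\pm<0$, the solution is constant. Call this case dead.
- If $h>0$ and $v_1\ge0$, both $p_\pm$ increase strictly. The solution is unique and unbounded, so (a) applies. Call this case live.
- If $h>0$ and $v_1<0$, use the time $dr=|v_1|\,dt$. Then $u$ follows the unique subgradient descent of $h$, and $v_1^2=v_1(0)^2-2\int h\,dr$.

In the third case, the descent reaches $h=0$ in finite time, since subgradients have norm at least $1/2$ where $h>0$. The function $I(u(0))=2\int_0^\infty h\,dr$ is continuous. If $v_1(0)^2<I$, the solution passes to the second case and is live. If $v_1(0)^2>I$, it stops with $h=0$ and $v_1<0$, and is dead. Equality defines a null set.

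The bound on $a,b$ follows from (a). The reflection $(u_2,v_2)\mapsto-(u_2,v_2)$ gives $\mathbb E[ab]=0$. On the open set $\{p_\pm>0,\ v_1>0\}$ we have $(a,b)=(g_{[1]},g_{[2]})$, and this set projects onto the half-plane.

(c) By closure and compactness, for small $\kappa$ the solution comes arbitrarily close to a stopping point from (b). Near a point with $p_\pm<0$, it is constant. Near a point with $h=0$ and $v_1<0$, both $q_\pm$ are negative and bounded away from zero. There

$$\dot h=\tfrac14\sum_{\mu,\mu'=\pm}\chi_\mu\chi_{\mu'}q_{\mu'}\,\bar x_\mu^\top\bar x_{\mu'}$$

is nonpositive, and is bounded away from zero while $h>0$. So $h$ reaches zero before $q_\pm$ can change sign, and it stays zero. This excludes a visit to $\mathcal C_{\rm w}\setminus\{0\}$, which is invariant and has $h>0$. ∎

### B.3 The open set and the order of limits

Define

$$\alpha^2=\mathbb E a^2,\quad\beta^2=\mathbb E b^2,\quad\psi=(a/\alpha,\ b/\beta),\quad Y(s)=\mathbb E\big[\psi\,\sigma(\psi_2-s\psi_1)\big],\quad S=\operatorname{diag}(1,\kappa).$$

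Write $a_i,b_i,\psi_i$ for the values at $g_i$. The training set has two *anchors* $(x_\pm,y_\pm)$, at distance less than $\delta$ from (3), and $P-2$ *probes*

$$x_j=\tau_j(-\kappa s_j,1),\quad y_j=\tau_j\kappa SY_j,\qquad0<\tau_j<\delta,\quad|s_j-j|<\delta,\quad\|Y_j-Y(j)\|<\gamma,\tag{5}$$

for $j=1,\dots,P-2$. These conditions define an open set. For a nonzero unit, the anchor gates are one in $\mathcal C_{\rm w}$ and the probe gates are zero in $\mathcal C_{\rm n}$. The probes always contribute $O(\delta)$ to $E_i$.

We fix $P$ and choose $\gamma,\kappa,\nu,\delta,H,\epsilon$ in this order. Here $\nu$ is a threshold used in Appendix D.

A quantity is $o(1)$ if its iterated upper limit vanishes as $\epsilon\to0$, $H\to\infty$, $\delta\to0$, $\nu\to0$, $\kappa\to0$. We take the supremum over solutions before the first limit, and over training sets before the third. It is $o_\delta(1)$ if the first three limits suffice, and $o_\epsilon(1)$ if the first suffices. The limits in $H$ are controlled by the strong law of large numbers, so the choices of $\gamma,\kappa,\nu,\delta$ are deterministic.

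Unless stated otherwise, constants depend only on $P,\gamma$ in Appendices C–E, and only on $P$ in Appendices F–G.

## C The Shared Linear Flow

Along a given solution, put $E=\frac12\sum_\pm e_\pm x_\pm^\top$ and $M=M[E]$. Let $\Phi(t)$ be the fundamental matrix of $\dot\xi=M\xi$. Units in $\mathcal C_{\rm n}$ satisfy this equation exactly. Units in $\mathcal C_{\rm w}$ satisfy it up to $O(\delta)|\theta_i|$, so Grönwall's inequality gives:

**(P)** Over a time bounded independently of $\delta,H,\epsilon$, a unit that stays in $\mathcal C_{\rm w}$ differs from the linear solution with the same starting point by $o_\delta(1)$ times its starting norm.

The map $M[\frac12\sum_\pm y_\pm x_\pm^\top]$ has orthonormal eigenvectors $\hat n_k=n_k+o_\delta(1)$. The eigenvalues for $k=3,4$ are negative. Set

$$z=\epsilon\Phi\hat n_1,\qquad w=\epsilon\Phi\hat n_2,\qquad Z=z_{[1]}.$$

Decompose any vector as $\xi=Az+\xi'$ with $\xi'_{[1]}=0$. Put $G=w'_{[2]}$, and decompose further as $\xi'=Bw'+\xi''$ with $\xi''\in\operatorname{span}(n_3,n_4)$. For $\xi=\theta_i$, write $A_i,B_i$. We will verify that

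$$|z_\perp|\le\kappa Z/8,\qquad M=\operatorname{diag}(m,\ell,-\ell,-m)+O(\kappa^3),\qquad m(t)\ge0,\quad\ell(t)\ge\gamma\lambda/2.\tag{6}$$

**Lemma 4.** Suppose (6) holds on $[0,T]$. Then $w'=G(n_2+O(\kappa))$ and $\dot G/G=\ell(1+O(\kappa))$. For every linear solution, $|\xi''|/G$ decays at rate at least $\ell/2$.

Suppose also that $G/Z\le2$ and $\int_0^TG/Z\le C/\kappa$. Then for $t'\le t\le T$,

$$|A(t)-A(t')|+|B(t)-B(t')|\le C\kappa\,|\xi'(t')|/G(t'),$$

and $|\xi|/Z+|\xi'|/G$ grows by at most a constant factor between $t'$ and $t$.

*Proof.* Differentiating the first decomposition gives

$$\dot A=(M\xi')_{[1]}/Z=O(\kappa^3)|\xi'|/Z,\qquad\dot\xi'=\big(\operatorname{diag}(\ell,-\ell,-m)+O(\kappa^3)\big)\xi'.$$

The ratio $\varrho=|(w'_{[3]},w'_{[4]})|/G$ starts at $o_\delta(1)$ and obeys $\dot\varrho\le-\ell\varrho+O(\kappa^3)$ while $\varrho\le1$. Hence $\varrho=O(\kappa)$, which gives the claims about $w'$ and $G$.

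Differentiating the second decomposition gives

$$\dot B=O(\kappa^3)|\xi''|/G,\qquad\dot\xi''=\big(\operatorname{diag}(-\ell,-m)+O(\kappa^3)\big)\xi''.$$

This proves the decay. Since $\ell\ge c\kappa^2$, integrating $\dot B$ and then $\dot A$ proves the rest. ∎

For an arbitrary unit, define

$$d_i=\operatorname{dist}(\theta_i,\mathbb R_{\ge0}z),\qquad N_i=|\theta_i|/Z+d_i/G.$$

Under (6), $|\theta_i'|\le Cd_i$ always, and $d_i\le|\theta'_i|$ in $\mathcal C_{\rm w}$. Moreover,

$$|\theta_i|\le Cd_i/\kappa\ \text{ outside }\operatorname{int}\mathcal C_{\rm n},\qquad|\theta_i|\le Cd_i\ \text{ outside }\operatorname{int}\mathcal C_{\rm w}.\tag{7}$$

Finally, let $W=\sum_iv_iu_i^\top$. While $\sum_i|\theta_i|^2$ is bounded,

$$E=\operatorname{diag}(1,\lambda)-W\operatorname{diag}(1,\tfrac14)+O\Big(\delta+\sum_{\theta_i\notin\mathcal C_{\rm w}}|\theta_i|^2\Big).\tag{8}$$

## D The First Transition

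Fix a compact set $\Omega_0\subset\Omega_{\rm live}\cup\Omega_{\rm dead}$ whose live part has positive measure. Call unit $i$ *live* or *dead* if $g_i$ lies in the corresponding part of $\Omega_0$. Estimates for these units are uniform over $\Omega_0$.

**Lemma 5.** There is a time $T_1\ge\frac13\log(1/\epsilon)$ such that all hypotheses of Lemma 4 hold on $[0,T_1]$. At time $T_1$:

(a) $e_\pm=(\kappa^3,\pm\kappa^2/2)+o_\delta(1)$ and $\sum_i|\theta_i|^2=1-\kappa^3+o_\delta(1)$. Also $|z_\perp|/Z=o_\delta(1)$, $G=o_\epsilon(1)$ and $G/Z\le\epsilon^{1/7}$.

(b) Every unit has $N_i\le C|g_i|+o_\epsilon(1)$, with $C$ independent of $\Omega_0$. Dead units have $N_i=o(1)$.

(c) Live units lie in $\operatorname{int}\mathcal C_{\rm n}$, with $A_i=a_i+o(1)$, $B_i=b_i+o(1)$ and $|\theta_i''|/G=o(1)$.

*Proof.* Let $T_0$ be the first time that $\sum_i|\theta_i|^2=\nu$. Until then norms grow at rate at most $2$, so $T_0\ge\frac13\log(1/\epsilon)$. On $[0,T_0]$,

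$$M=\operatorname{diag}(1,\lambda,-\lambda,-1)+O(\nu+\delta).$$

For $z$ and for units in $\mathcal C_{\rm w}$, the ratio $\varrho=|\theta_\perp|/\theta_{[1]}$ obeys $\dot\varrho\le-0.9\varrho+O(\nu+\delta)$. Thus (6) holds and both cones are invariant. A unit passes from the wide cone to the narrow one in time $O(\log(1/\kappa))$. Furthermore,

$$\dot Z/Z\ge0.9,\qquad G\ge\tfrac12\epsilon e^{\lambda t/2},\qquad G/Z\le(1+o(1))e^{-t/2}.\tag{9}$$

*Step 1: entry into the wide cone.* Let $t_i$ be the first time in $[0,T_0]$ that $\theta_i\in\mathcal C_{\rm w}$, with $t_i=T_0$ if there is none. Choose $R_0$ with $2C_0\le e^{\lambda R_0/4}$.

On a window of length at most $R_0$, a unit divided by its starting norm is uniformly close to a solution of (4), by closure. Lemma 3(a) then shows that before $t_i$ its norm grows by at most $2C_0$ per window. Hence $|\theta_i(t)|\le C\epsilon|g_i|e^{\lambda t/4}$ for $t\le t_i$. Using (9) before $t_i$, and (P) and Lemma 4 afterwards, we get

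$$N_i(t)\le C|g_i|\,e^{-\lambda\min(t,t_i)/4}\qquad(t\le T_0).\tag{10}$$

For dead units, Lemma 3(c) and closure give $t_i\to\infty$ as $\epsilon,\delta,\nu\to0$ at fixed $\kappa$. So $N_i(T_0)=o(1)$.

*Step 2: live units.* By Lemma 3(b) and closure, there is a time $t_*$, depending only on $\Omega_0$, at which all live units lie in $\mathcal C_{\rm w}$ with

$$\theta_{i[1]}=\epsilon e^{t_*}(a_i+o(1)),\qquad\theta_{i[2]}=\epsilon(b_i+o(1)).$$

At that time $Z=\epsilon e^{t_*}(1+o(1))$ and $G=\epsilon(1+o(1))$. Property (P) and Lemma 4 now give (c) at $T_0$. Since a live unit has size comparable to $Z$, the time $T_0$ is finite and $Z(T_0)$ is bounded independently of $\epsilon$. By (9), $G(t)\le G(T_0)=o_\epsilon(1)$ on $[0,T_0]$.

*Step 3: alignment.* By (10), all units are within $o_\epsilon(1)$ of the ray through $z$ on $[0,T_0]$. Put $\varrho=|z_\perp|/Z$. By (8), the off-diagonal entries of $E$ are $O(\nu\varrho+\delta)+o_\epsilon(1)$. Only these entries contribute to $(Mn_1)_\perp$. Therefore $\dot\varrho\le-\varrho/2+O(\delta)+o_\epsilon(1)$, and $\varrho=o_\delta(1)$.

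*Step 4: growth.* As $\epsilon\to0$, every subsequential limit of the weights at $T_0$ has the form $(c_i\bar\theta)_i$, with $c_i\ge0$, $\sum c_i^2=1$ and $\bar\theta=\sqrt\nu\,n_1+o_\delta(1)$. Zero units remain zero, and the other units have constant gates while $\bar\theta$ is in the narrow cone. So the solution from this point is unique and equals $(c_i\bar\theta(t))_i$, where $\bar\theta(t)$ solves the one-unit flow.

For $\delta=0$, this solution is $\bar\theta=\rho n_1$, with $\dot\rho=\rho(1-\rho^2)$ and $E=\operatorname{diag}(1-\rho^2,\lambda)$. Let $T_1-T_0$ be the time $\rho^2$ takes to rise from $\nu$ to $1-\kappa^3$. In the limit $\epsilon\to0$, $z$ and $\bar\theta$ are parallel solutions of the same linear equation. Closure and continuous dependence on the data give (a) and the hypotheses of Lemma 4 up to $T_1$.

It remains to carry (b) and (c) from $T_0$ to $T_1$. Before $T_0$, the ratio $|\theta'_i|/\theta_{i[1]}$ decays at rate at least $1/2$ in the narrow cone. A unit with $t_i\le T_0/2$ thus makes an angle $o_\epsilon(1)$ with $z$ at $T_0$. It stays in $\operatorname{int}\mathcal C_{\rm n}$ until $T_1$, so Lemma 4 applies to it.

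Every other unit has $N_i(T_0)=o_\epsilon(1)$ by (10). By (7), it satisfies $\dot\theta_i=M\theta_i+O(d_i/\kappa)$. The linear flow transports the ray through $z$, and $T_1-T_0$ is independent of $\epsilon$. Grönwall's inequality gives $N_i(T_1)=o_\epsilon(1)$. ∎

## E The Second Transition

Introduce the rescaled weights $\tilde u=\sqrt H S^{-1}u$ and $\tilde v=\sqrt H S^{-1}v$. Put $\Gamma=\beta G/(\alpha\kappa Z)$.

**Proposition 6.** There is a time $T_2\ge T_1+c\log(1/\epsilon)$ such that all hypotheses of Lemma 4 hold on $[0,T_2]$. At time $T_2$:

(a) Both $\tilde u_i$ and $\tilde v_i$ equal $(a_i/\alpha,\sqrt{1-\gamma}\,b_i/\beta)$ up to errors whose mean square over $i$ is $o(1)$.

(b) $e_\pm=(0,\pm\gamma\kappa^2/2)+o(\kappa^2)$.

(c) Both rescaled parts of $z$ are $(1/\alpha,0)+o(1)$. Both rescaled parts of $w$ are $(0,\sqrt{1-\gamma}/\beta)+o(1)$.

*Proof.* Set $\ell=E_{22}$. Let $T_2$ be the first time after $T_1$ at which one of the following fails:

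$$\Gamma^2<1-\gamma,\quad|z_\perp|<\frac{\kappa Z}8,\quad\ell>\frac{\gamma\lambda}2,\quad\sum_id_i^2<4\kappa^2,\quad\frac12<\sum_i|\theta_i|^2<2.\tag{11}$$

All hold at $T_1$ by Lemma 5. We work on $[T_1,T_2]$ and show that only the first can fail.

*Step 1: the residual.* Let $e=(e_+,e_-)$. Monotonicity of the loss gives $\|e\|=O(\kappa^2)$. If $J$ is the Jacobian of the anchor outputs, computed with the gates, then $\dot e=-\frac12JJ^\top e+O(\delta)$.

Put $c_i=\max(\theta_{i[1]},0)$. By (7) and (11), $J=J_0+O(\kappa)$, where $J_0$ is the Jacobian at $(c_in_1)_i$ with inputs $\bar x_\pm$ and all gates one. The $i$th block of $J_0^\top e$ is

$$c_i\big(e_++e_-,\ e_{+,1}\bar x_++e_{-,1}\bar x_-\big).$$

So $J_0J_0^\top$ is a fixed positive semidefinite matrix times $\sum c_i^2\ge1/4$, and its kernel is spanned by $((0,1),(0,-1))$. The component of $e$ orthogonal to this kernel starts at $O(\kappa^3)$, is damped at a constant rate, and is forced at size $O(\kappa^3)$. Hence

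$$e_\pm=(0,\pm2\ell)+O(\kappa^3),\qquad E=\operatorname{diag}(0,\ell)+O(\kappa^3).\tag{12}$$

This is (6) with $m=0$, and it gives $\dot Z/Z=O(\kappa^3)$. By Lemma 4, $\Gamma$ grows exponentially at a rate between $c\kappa^2$ and $C\kappa^2$. Since $G/Z\le C\kappa$, we conclude that $T_2<\infty$ and $\int_0^{T_2}G/Z\le C/\kappa$.

*Step 2: every norm grows more slowly than $G$.* For every $u$,

$$|\sigma(p_+)-\sigma(p_-)|\le2\|u\|/\sqrt5.$$

Indeed, if $p_\pm\ge0$, the left side is $|u_2|$ and $|u_2|\le2u_1$. If $p_+>0>p_-$, it is at most $p_+-\frac35p_-=\frac25u_1+\frac45u_2$. The other cases are symmetric or trivial.

Now $\frac d{dt}|\theta_i|^2=\sum_\mu(e_\mu^\top v_i)\sigma(u_i^\top x_\mu)$ and $\|u_i\|\|v_i\|\le|\theta_i|^2$. With (12), this yields

$$\frac d{dt}\log|\theta_i|\le\Big(\frac2{\sqrt5}+O(\kappa)\Big)\ell\le0.9\,\frac{\dot G}G.\tag{13}$$

*Step 3: a bound for all units.* We claim that

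$$N_i(t)\le CN_i(T_1).\tag{14}$$

Let $t'$ be the first time from $T_1$ on at which $\theta_i\notin\operatorname{int}\mathcal C_{\rm n}$. Lemma 4 proves (14) until $t'$. For $t\ge t'$, put $X=G(t)/G(t')\ge1$. By (7) and (13),

$$|\theta_i(t)|\le CN_i(t')\,X^{-0.1}G(t)/\kappa.$$

Since $G/\kappa\le CZ$, this bounds $|\theta_i|/Z$. It also bounds $d_i/G$ if $X\ge\kappa^{-10}$.

If $X<\kappa^{-10}$, then $t-t'$ is bounded in terms of $\kappa$. Let $t''$ be the first time from $t'$ on at which $\theta_i\notin\operatorname{int}\mathcal C_{\rm w}$. Until $t''$, the error in (P) is $o_\delta(1)|\theta_i(t')|\le d_i(t')$, so Lemma 4 bounds $d_i/G$. After $t''$, (7) and (13) give

$$d_i(t)/G(t)\le|\theta_i(t'')|/G(t'')\le Cd_i(t'')/G(t'').$$

This proves (14).

*Step 4: the amplitudes.* In this paragraph, constants may depend on $\Omega_0$. A live unit follows the linear flow until it leaves the narrow cone. If it leaves, (7) forces $\Gamma\ge c$ at that moment, so at most $C/\kappa^2$ time remains. The linear solution stays in $\mathcal C(C\kappa)$, and the error in (P) is $o_\delta(1)G$. Live units therefore stay in $\mathcal C_{\rm w}$, with $A_i=a_i+o(1)$ and $\theta'_i/G=b_in_2+o(1)$.

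By (14), dead units have $N_i=o(1)$, and all units have $N_i\le C|g_i|+o_\epsilon(1)$ with $C$ independent of $\Omega_0$. Apply the law of large numbers and let $\Omega_0$ exhaust $\Omega_{\rm live}\cup\Omega_{\rm dead}$. Uniformly on $[T_1,T_2]$,

$$\frac1H\sum_i\Big(|A_i-a_i|^2+\Big|\frac{\theta_i'}G-b_in_2\Big|^2+\mathbf 1_{\theta_i\notin\mathcal C_{\rm w}}\frac{|\theta_i|^2}{G^2}\Big)=o(1).\tag{15}$$

*Step 5: the other inequalities remain strict.* Let $Q_{kl}=\sum_i\theta_{i[k]}\theta_{i[l]}$ and $\hat Z=\alpha\sqrt HZ$, so that $\beta\sqrt HG=\kappa\Gamma\hat Z$. By (11), (15) and $\mathbb E[ab]=0$, we have $\hat Z\asymp1$ and, for $k,l\ge2$,

$$Q_{11}=\hat Z^2+o(1),\qquad Q_{1k}=Q_{11}z_{[k]}/Z+o(\kappa),\qquad Q_{kl}=O(\kappa^2).$$

Equations (8), (12) and (15) give $W=\operatorname{diag}(1,4(\lambda-\ell))+o(\kappa^2)$. On the other hand,

$$W_{12}=Q_{12}+Q_{13}+O(\kappa^2),\qquad W_{21}=Q_{12}-Q_{13}+O(\kappa^2),$$

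and (2) gives $Q_{14}+Q_{23}=o_\epsilon(1)$. Hence $|z_\perp|/Z=o(\kappa)$.

Next, $W_{11}=Q_{11}-Q_{44}$ gives $\hat Z=1+o(1)$. Then $W_{22}=Q_{22}-Q_{33}=\kappa^2(\Gamma^2+o(1))$. Together with (15), this yields

$$\ell=\lambda(1-\Gamma^2+o(1)),\qquad\sum_id_i^2\le\kappa^2(1+o(1)),\qquad\sum_i|\theta_i|^2=1+o(1).$$

Thus $\Gamma(T_2)^2=1-\gamma$. Statements (a) and (b) follow from (15) and (12). Statement (c) follows from Lemma 4, since the coefficient $A$ of $w$ remains $o(1)$. The lower bound on $T_2-T_1$ follows from Lemma 5(a) and the growth rate of $\Gamma$. ∎

## F Convergence Without Another Plateau

The examples have very different scales, so we need a path-length bound that does not depend on them.

**Lemma 7.** Let $D$ be a positive diagonal $n\times n$ matrix. Let $\Theta(t)$ be measurable and symmetric, with $c_*I\preceq\Theta\preceq C_*I$. Solutions of $\dot r=-\Theta Dr$ satisfy $\int_0^\infty\|Dr\|\,dt\le C\|r(0)\|$, where $C$ depends only on $n,c_*,C_*$.

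*Proof.* Induct on $n$, the case $n=0$ being empty. Let $D_n$ be the smallest entry of $D$. The other coordinates solve a system of the same type, with forcing of size at most $C_*D_n|r_n|$. Put $I(t)=\int_0^t\|Dr\|$. The induction hypothesis and Duhamel's formula give

$$I(t)\le C\Big(\|r(0)\|+D_n\int_0^t|r_n|\Big),\qquad|r_n(t)|\le\|r(0)\|+C_*I(t).$$

By Grönwall's inequality, $I(1/D_n)\le C\|r(0)\|$. So at some $t_*\le1/D_n$ we have $\|Dr\|\le CD_n\|r(0)\|$.

The function $V=r^\top Dr$ satisfies $D_nV\le\|Dr\|^2$ and $\dot V\le-2c_*\|Dr\|^2$. Consequently $\frac d{dt}\sqrt V\le-c_*\sqrt{D_n}\|Dr\|$, and

$$\int_{t_*}^\infty\|Dr\|\le\frac{\sqrt{V(t_*)}}{c_*\sqrt{D_n}}\le C\|r(0)\|.\qquad∎$$

The bound also holds on finite intervals, by extending $\Theta$. From now on, constants do not depend on $\gamma$.

Define $r\in\mathbb R^{2P}$ to have entries

$$\frac{e_{+,1}+e_{-,1}}2,\quad e_{+,1}-e_{-,1},\quad\frac{e_{+,2}+e_{-,2}}2,\quad\frac{e_{+,2}-e_{-,2}}\kappa,\quad\frac{e_{j,1}}{\tau_j},\quad\frac{e_{j,2}}{\tau_j\kappa}.$$

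Then $\mathcal L=\frac12r^\top Dr$, where $D$ has entries $1,\frac14,1,\frac{\kappa^2}4,\frac{\tau_j^2}2,\frac{\tau_j^2\kappa^2}2$. Let $J$ now denote the Jacobian of $-r$, computed with the gates. Then $\dot\theta=J^\top Dr$ and $\dot r=-JJ^\top Dr$. Put

$$\Delta^2=\frac1H\sum_i\big(\|\tilde u_i-\psi_i\|^2+\|\tilde v_i-\psi_i\|^2\big).$$

The probe outputs are $f(x_j)=\tau_j\kappa S\,\frac1H\sum_i\tilde v_i\sigma(\tilde u_{i2}-s_j\tilde u_{i1})$. Proposition 6, (5) and the law of large numbers therefore give

$$\Delta(T_2)\le C\gamma,\qquad\|r(T_2)\|\le C\gamma\kappa.\tag{16}$$

**Lemma 8.** There is $\Delta_0>0$, depending only on $P$, such that $cI\preceq JJ^\top\preceq CI$ whenever $\Delta\le\Delta_0$.

*Proof.* For any gates, the entries of $J$ belonging to unit $i$ are at most $C(\|\tilde u_i\|+\|\tilde v_i\|)/\sqrt H$. This gives the upper bound.

The lines $\psi_2=j\psi_1$ cut the half-plane $\psi_1>0$ into $P-1$ open sectors. Fix a closed disc in each. All but $\Delta_0H$ units have both rescaled weights within $\sqrt{\Delta_0}$ of $\psi_i$. Consider such a unit with $\psi=\psi_i$ in one of the discs. For small $\Delta_0$, its anchor gates are one and its probe gates are $\chi_j=\mathbf 1_{\psi_2>j\psi_1}$.

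Take a unit vector $k$ with entries $k_1,\dots,k_4,k_j',k_j''$, indexed like $r$. Up to $O(\sqrt{\Delta_0}+\kappa)$, the $v_1$, $v_2$ and $u_2$ components of this unit's block of $\sqrt HJ^\top k$ are

$$k_1\psi_1,\qquad k_3\psi_1+k_4\psi_2+\sum_jk_j''\sigma(\psi_2-j\psi_1),\qquad k_2\psi_1+k_4\psi_2+\sum_j\chi_j(k_j'\psi_1+k_j''\psi_2).$$

These cannot all vanish on the discs. Going through the sectors in order, the second expression would give $k_3=k_4=k_j''=0$. The third would then give $k_2=k_j'=0$, and the first $k_1=0$.

By Lemma 3(b), the expectation of the sum of their squares, restricted to the discs, is a positive definite quadratic form in $k$. The law of large numbers proves the lower bound for small $\Delta_0$. ∎

While $\Delta\le\Delta_0$, Lemmas 7 and 8 and (16) give

$$\int_{T_2}^t\|\dot\theta\|\le C\int_{T_2}^t\|Dr\|\le C\gamma\kappa.$$

A displacement of this size changes $\Delta$ by at most $C\gamma$. For small $\gamma$, we conclude that $\Delta\le C\gamma<\Delta_0$ for all $t\ge T_2$ and that the weights converge. Also $\dot{\mathcal L}\le-c\|Dr\|^2\le-c(\min_kD_k)\mathcal L$. This proves convergence to zero loss and part 2 of Theorem 1.

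In rescaled coordinates, the shared linear flow has blocks $S^{-1}ES$ and $S^{-1}E^\top S$. Their entries are at most $C\|Dr\|/\kappa$. Hence, in these coordinates,

$$\Phi(t)\Phi(T_2)^{-1}=I+O(\gamma)\qquad(T_2\le t\le\infty).\tag{17}$$

## G Completing the Proof of Theorem 1

### G.1 Many separated kinks

Call a unit *marked* if $|g_i-(n_1-n_2/8)|<1/100$. We first show that $\theta_i(t)=\epsilon\Phi(t)g_i$ for all $t$.

By Lemma 4, on $[0,T_2]$ the linear solution $\xi=\epsilon\Phi g_i$ has

$$0.98\le A\le1.02,\qquad-0.14\le B\le-0.11,\qquad|\xi''|\le0.02\,G.$$

Since $G/Z\le1+o(1)$, it stays in $\operatorname{int}\mathcal C_{\rm w}$. The $u_2$ component of $\xi'$ is negative, so (6) gives $u_2<\kappa u_1/2$ for $\xi$. After $T_2$, Proposition 6(c) and (17) give

$$\tilde u,\ \tilde v=\big(A(T_2)/\alpha,\ B(T_2)/\beta\big)+O(\gamma).$$

At all times, then, $\xi$ is strictly active on the anchors and strictly inactive on the probes. The unit therefore coincides with $\xi$.

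Expand $g_i=\sum_kg_i^{(k)}\hat n_k$. For $k=3,4$ and fixed $t'$, the vector $\Phi(t')\hat n_k$ tends to $e^{\lambda_kt'}\hat n_k$ as $\epsilon\to0$, with $\lambda_k<0$. Apply Lemma 4 from time $t'$, using $Z(t'),G(t')\ge\epsilon/2$, and then let $t'\to\infty$. This shows that $\epsilon\Phi(T_2)\hat n_k=o_\epsilon(1)$. Thus all marked units satisfy

$$\tilde u_i(\infty)=\Lambda\,(g_i^{(1)},g_i^{(2)})^\top+o_\epsilon(1),\qquad\Lambda=\operatorname{diag}(1/\alpha,1/\beta)+O(\gamma),\tag{18}$$

with the *same* matrix $\Lambda$.

Restricted to the event of being marked, $g_i^{(2)}/g_i^{(1)}$ has density at least $c$ on an interval of length $c$. Divide this interval into bins of length $1/H$. The number of occupied bins has mean at least $cH$, and it changes by at most one when one $g_i$ changes. By the bounded differences inequality and Borel–Cantelli, almost surely it is at least half its mean for all large $H$.

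Select one unit from every second occupied bin. By (18), we obtain at least $cH$ units whose final slopes $\tilde u_{i2}/\tilde u_{i1}$ are $c/H$-separated and lie in a fixed bounded interval $I_0$. For these units, $c\le\tilde v_{i1}\tilde u_{i1}\le C$.

### G.2 Proof of part 3

*Lower bound.* Restrict the first output to a line:

$$F(s)=\kappa^{-1}f_{\infty,1}(-\kappa s,1)=\frac1H\sum_i\tilde v_{i1}\,\sigma(\tilde u_{i2}-s\tilde u_{i1}).$$

Unit $i$ contributes to the measure $F''$ an atom of mass $\tilde v_{i1}|\tilde u_{i1}|/H$ at its slope. The selected units contribute a positive measure $\pi$ of mass at least $c_1>0$. It gives mass at most $C(h+1/H)$ to any interval of length $h$.

Since $\psi_{i1}\ge0$, Cauchy–Schwarz bounds the total mass of the negative contributions by $C\Delta\le C\gamma$. Choose $\gamma$ so that this is at most $c_1/4$.

Let $\varphi_k$ be the tent functions on the grid $h\mathbb Z$. They sum to one, and

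$$F((k+1)h)-2F(kh)+F((k-1)h)=h\int\varphi_k\,dF''.$$

The corresponding restriction $\hat F$ of a $K$-unit network has at most $K$ breakpoints. Discard the at most $2K$ tents that are nonzero at a breakpoint. Take $h=c_2/K$ and $K\le c_2H$. For small $c_2$, the discarded tents carry $\pi$-mass at most $2KC(2h+1/H)\le c_1/4$.

At most $C/h$ remaining tents meet $I_0$, and their integrals against $F''$ sum to at least $c_1/2$. For one of them, the second difference of $F$ is at least $ch^2$, while that of $\hat F$ is zero. So $|F-\hat F|\ge ch^2/4$ at one of its three nodes. The corresponding input has norm at most $2$, and hence $\operatorname{err}_K(f_\infty)\ge c\kappa K^{-2}$.

*Upper bound.* The total mass $\sum_i\|v_i\|\|u_i\|$ is bounded, so we may assume $K\ge8$. Choose at most $K$ directions on the circle so that each open arc between consecutive directions has length and mass at most $C/K$, and length at most $\pi/2$.

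Write $u_i=p\,n+q\,n'$, where $n,n'$ are the endpoints of its arc and $p,q\ge0$. Replace $\sigma(u_i^\top x)$ by $p\,\sigma(n^\top x)+q\,\sigma(n'^\top x)$. The result is a $K$-unit network.

The replacement is exact unless $n^\top x$ and $n'^\top x$ have opposite signs. For a given unit vector $x$, this happens on at most two arcs, where both numbers are $O(1/K)$. The error is therefore $O(K^{-2})$.

### G.3 Proof of part 1

By (9) and (10), $|\theta_i(t)|\le C|g_i|Z(T_0)e^{-0.9(T_0-t)}$ for $t\le T_0$. Both $Z(T_0)$ and $T_1-T_0$ are bounded independently of $\epsilon$. This gives the first plateau.

Consider the one-unit anchor loss on the manifold $\|u\|=\|v\|$ near $n_1$. For $\kappa=\delta=0$, it equals

$$\tfrac12\big\|(\operatorname{diag}(1,0)-vu^\top)\operatorname{diag}(1,\tfrac12)\big\|_F^2$$

and has a nondegenerate minimum at $n_1$. For small $\kappa,\delta$, it thus has exactly one critical point $\theta^*$ in a fixed neighborhood of $n_1$. By (2), its gradient is tangent to the manifold, so $\theta^*$ is a fixed point of the anchor flow.

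For $\delta=0$ this point is $n_1$, so $\theta^*=n_1+O(\delta)$. The probes are inactive there. Hence $\theta^*$ is a fixed point of the full one-unit flow, and its loss is positive.

Now take any times $t_\epsilon$ with $t_\epsilon-T_1\to\infty$ and $T_2-t_\epsilon\to\infty$. On bounded windows around $t_\epsilon$ we have $\Gamma\to0$, so every $d_i\to0$ by (14). By closure and (2), a subsequence of the shifted solutions converges to $(c_i\bar\theta(t))_i$, with $c_i\ge0$ and $\sum c_i^2=1$. Here $\bar\theta$ is a one-unit orbit with $\|u\|=\|v\|$, defined for all real $t$.

By Step 5 of Proposition 6, this orbit stays in a compact part of the neighborhood above. Being a gradient orbit, it tends to $\theta^*$ in both time directions. Its loss is then constant, so $\bar\theta\equiv\theta^*$. Since the times $t_\epsilon$ were arbitrary, this gives the second plateau.

### G.4 Proof of part 4

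After normalizing $\|u_i\|=1$, a $K$-unit network has $3K$ parameters. The training sets that such networks fit form a semialgebraic subset of $\mathbb R^{4P}$ of dimension at most $2P+3K$. For $K<2P/3$, its closure has empty interior.

Remove these finitely many closed sets from the open set of Appendix B.3. The remainder is nonempty and open. Since $f_\infty$ fits the data, part 4 holds on it. This completes the proof of Theorem 1. ∎
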